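\documentclass[runningheads]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amsfonts, amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TR}{\mathrm{TR}}
\newcommand{\NW}{\mathrm{NW}}

\begin{document}
\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}

\title{The Factor 2 Is Worst-Case Optimal for Independently Run Queues in Closed Non-atomic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Independently Run Queues in Closed Non-atomic Games}
\institute{}
\maketitle

\begin{abstract}
Can a better queueing discipline lower the price of anarchy of 2 in closed nonatomic resource allocation games? We let players have private types, and let the operators of the resources use messages, lotteries, quotas and nonlinear waiting times, all tuned to the game. The answer is no if the operators share neither randomness nor information on individual players, and waiting times at different operators add up. We construct symmetric games in which, if no operator controls more than a share $\theta$ of the resources, every equilibrium of every such rule loses a factor $2-O(1/\log(1/\theta))$, both in total reward and in Nash welfare. Plain queues lose at most 2 in Nash welfare, and in symmetric games also in total reward, so they are optimal in the worst case.

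If one operator controls all resources, the best factor for Nash welfare is the value of an explicit variational problem in the plane. It lies between 1.15 and 1.2.
\end{abstract}

\section{Introduction}

Drivers and crowd workers compete for scarce jobs by waiting for them, and the time they wait is lost to other work. Courcoubetis and Dimakis~\cite{cd} model this by a fixed mass of players who maximize their reward per unit time. Each resource has a booth which issues tickets, and each ticket costs a delay which rises until demand no longer exceeds supply. We call this mechanism \emph{plain queueing}. They prove that its price of anarchy~\cite{kp} is 2 for a single player type. In this paper we ask how far the factor 2 can be lowered by running the booths differently.

To see why an improvement looks easy, take a unit mass of players with an outside option paying 1 per unit time. One booth issues tickets at rate 1, and a ticket permits an instantaneous job paying 1. Under plain queueing the delay is 1, everybody waits all the time, and the total reward is 1. If the booth instead gives each player a quota of one ticket per unit time, nobody waits and the total reward is 2.

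Now split the booth into $I$ booths of rate $1/I$. Let each player earn 1 from the tickets of one favourite booth, known only to her, and a small $\epsilon$ from those of the others. Favourites are spread evenly. Equal quotas now put nearly every ticket in the wrong hands, but there is another remedy. Each booth can offer one ticket per unit time in return for waiting a fraction $2\epsilon$ of the time. Only the right players accept, and the total reward is $2-2\epsilon$.

Is there always such a remedy? Theorem~\ref{thm:main} shows that there is not, if the booths are run by many independent operators and the waiting times they impose add up. We construct games whose players are identical up to a relabelling of the resources, and in which every player could earn nearly 2. Yet no rule has an equilibrium with total reward much above 1. The rule may be designed with full knowledge of the game, and the designer may select the equilibrium. Proposition~\ref{prop:plain} extends the upper bound of~\cite{cd} to several types, for Nash welfare (the geometric mean of rewards) in all games and for total reward in symmetric games. In both senses, then, 2 is the best guarantee independent operators can give.

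The loss is mostly due to the separation of the booths. Theorem~\ref{thm:one} characterizes the best Nash welfare guarantee of a single operator, and Proposition~\ref{prop:rho} places it between 1.15 and 1.2. It is approached by making the waiting time a convex function of the total price of a player's tickets. This improves on markets with equal budgets of artificial money~\cite{hz}, for which Garg, Tao and V\'egh~\cite{gtv} prove the tight factor $e^{1/e}\approx1.44$ under concave utilities. Deliberate waste as a means of approximating Nash welfare appears earlier in~\cite{cgg}.

Later work on closed games~\cite{ldc} changes the time preferences of the players and takes the delays as given. Choosing local policies so as to improve equilibria is the subject of coordination mechanisms~\cite{ckn}. Lower bounds for whole classes of allocation mechanisms with payments are proved in~\cite{jt,cv}, where the instance is chosen after the mechanism. Here a single game defeats all rules.

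The closest idea comes from money burning. Hartline and Roughgarden~\cite{hr} show that when values are exponentially distributed, whatever is gained by screening is burnt in payments. We borrow this idea: the rewards in our game have a geometric distribution. It is also known that handling many goods jointly can avoid such losses~\cite{js,gl,no}, and~\cite{clw} approximates the optimal surplus using both separate selling and artificial currency. The argument of~\cite{hr} treats one good at a time, however, and needs unlimited budgets. In a closed game all booths draw on the same limited time, and independent operators can use this limit to coordinate (Section~\ref{sec:packages}). The main work of our construction and proof is to rule this out.

Section~\ref{sec:model} defines the rules, and Section~\ref{sec:examples} gives examples and the hard game. The theorems are proved in Section~\ref{sec:results}, and Section~\ref{sec:discussion} discusses their assumptions.

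\section{A Resource Allocation Game with Independent Operators}
\label{sec:model}

We use the games of~\cite{cd}, with total mass 1 and with rates measured per player. There are finitely many types $l$, of masses $d_l>0$, and $I$ resources, supplied at rates $b_i>0$. The activities of type $l$ have durations $t_l\geq0$, rewards $c_l$, and a nonnegative matrix $A_l$ of resource requirements. Her vector of activity rates lies in the cone $X_l=\{x\geq0: H_lx=0\}$ given by the balance constraints. Idling is allowed.

\begin{assumption}
Every activity takes positive time or uses some resource, and for every $l$ there is an $x\in X_l$ with $c_l^Tx>0$.
\end{assumption}

\begin{definition}
An \emph{allocation} is a family $x=(x_l)$ with $x_l\in X_l$, $t_l^Tx_l\leq1$, $c_l^Tx_l\geq0$ and $\sum_ld_lA_lx_l\leq b$. Its \emph{total reward} and \emph{Nash welfare} are
\[
\TR(x)=\sum_ld_l\,c_l^Tx_l,\qquad \NW(x)=\prod_l\left(c_l^Tx_l\right)^{d_l}\leq\TR(x).
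\]
\end{definition}

With several types the price of anarchy for total reward is infinite~\cite{cd}, because rescaling the rewards of a type does not change its behaviour. Ratios of Nash welfare are unaffected by such rescaling. Total reward remains a useful measure in \emph{symmetric} games. In these the types have equal masses, and some group of permutations of the resources fixes $b$ and permutes the types transitively. (A permutation acts on a type by permuting the rows of $A_l$.)

The booths are partitioned into sets $B$, each run by one \emph{operator}. An \emph{offer} of operator $B$ is a pair $(y_B,w_B)\in\R_+^B\times\R_+$. A player who takes it receives tickets at the rates $y_B$, and spends a fraction $w_B$ of her time waiting for them. A \emph{menu} is any set of offers containing the null offer $(0,0)$.

\begin{definition}
\label{def:rule}
A \emph{rule} specifies for each operator a nonempty set of messages, and for each message a lottery over menus. A player sends one message to each operator, and the operators draw her menus independently. Having seen all her menus, she picks one offer from each, and rates $x\in X_l$ with
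\[
A_lx\leq y,\qquad t_l^Tx+\sum_Bw_B\leq1,
\]
where $y$ collects the vectors $y_B$. Her reward is $c_l^Tx$.
\end{definition}

\begin{definition}
An \emph{equilibrium} of a rule is a possibly mixed strategy for each type which maximizes its expected reward, such that $\sum_ld_l\E[y\mid l]\leq b$. Its allocation is $x_l=\E[x\mid l]$.
\end{definition}

To avoid questions of measurability, all lotteries and mixed strategies have finite support. Menus need not be convex, and may differ between operators. A discipline which adjusts its terms to aggregate demand is covered too, since a nonatomic player takes the equilibrium terms as fixed.

The \emph{loss} of a game with given operators is the infimum of $\max_{x^*}\NW(x^*)/\NW(x)$ over all rules and all their equilibrium allocations $x$. The \emph{loss in total reward} is defined likewise. No rule has a price of anarchy, or even a price of stability, below the loss.

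\section{Examples}
\label{sec:examples}

\subsection{Plain Queues}

Given delays $\delta\in\R_+^I$, let each operator present the single menu $\{(y_B,\delta_B^Ty_B):y_B\geq0\}$. A \emph{plain queueing equilibrium} is an equilibrium $x^o$ of such a rule with $\delta^T(b-\sum_ld_lA_lx^o_l)=0$. This is the equilibrium of~\cite{cd}. It exists by~\cite[Corollary~1]{cd}, and does not depend on the partition. The bound proved there for one type extends as follows.

\begin{proposition}
\label{prop:plain}
If $x^o$ is a plain queueing equilibrium, then $\NW(x^*)\leq2\NW(x^o)$ for every allocation $x^*$. In a symmetric game also $\TR(x^*)\leq2\TR(x^o)$.
\end{proposition}
\begin{proof}
The waiting mass is $\delta^Tb$, so $\delta^Tb\leq1$. Type $l$ has time for the rates $x_l^*/(1+\delta^TA_lx_l^*)$. Hence, by the inequality of arithmetic and geometric means,
\[
\frac{\NW(x^*)}{\NW(x^o)}\leq\sum_ld_l\frac{c_l^Tx^*_l}{c_l^Tx^o_l}\leq\sum_ld_l\left(1+\delta^TA_lx_l^*\right)\leq1+\delta^Tb\leq2.
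\]
In a symmetric game, averaging $x^*$ over the group gives an allocation in which every type earns $\TR(x^*)$. Its Nash welfare is $\TR(x^*)$, so $\TR(x^*)\leq2\NW(x^o)\leq2\TR(x^o)$. \qed
\end{proof}

\subsection{Quotas and Packages}
\label{sec:packages}

With a single type, let each operator offer the quota $(b_B,0)$. Every player then faces the planner's problem, and the loss is 1. A lower bound therefore needs several types.

Consider next the second example of the introduction, but let the tickets of the other booths have arbitrary values in $[0,1]$. Following~\cite{hr}, one might expect exponentially distributed values to defeat every rule. They do not. Let each booth offer only the package $(1,\frac12+\epsilon)$. No player has time for two packages, so each goes to her favourite booth and earns $\frac32-\epsilon$. The operators have imposed a joint quota without communicating.

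\subsection{The Touring Game}
\label{sec:tour}

The next game defeats such packages by making each booth worth very little to any one player. Fix an integer $K\geq4$, and put
\[
\Lambda=K(2^K-1),\qquad M=\Lambda^{16},\qquad n=M(2^K-1),\qquad \kappa=\Lambda/n=K/M.
\]
There are $n$ jobs, with rewards $v_1,\dots,v_n$. For $k=1,\dots,K$, exactly $n_k=M2^{K-k}$ of the jobs have reward $k/K$. There are $I\geq n$ resources, each supplied at rate $1/I$. A type is a list $(i_1,\dots,i_n)$ of distinct resources, and all lists have the same mass. For this type, job $j$ needs one ticket from booth $i_j$.

A player divides her active time between an outside option, of duration 1 and reward 1, and a circular tour of the jobs. On the tour she either does or skips each job, and both take time $1/\Lambda$. The balance constraints say that the rates of doing and of skipping job $j$ have the same sum for all $j$. So if she tours for a fraction $r$ of her time, she can do the jobs at any rates
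\begin{equation}
\label{eq:cap}
0\leq x_j\leq\kappa r,\qquad j=1,\dots,n.
\end{equation}
We denote this symmetric game by $\mathcal T(K,I)$.

Let every player tour for a fraction $1/K$ of her time, do her $M$ best jobs at rate $1/M$ each, and spend the remaining time on the outside option. This uses each resource at rate $1/I$, and every player earns $2-1/K$. A single operator achieves at least this much by allowing each player one ticket per unit time, from booths of her choice.

\section{Main Results}
\label{sec:results}

\subsection{Many Operators}

\begin{theorem}
\label{thm:main}
Let $K\geq4$ and $I\geq2^{76K}$, and suppose that no operator runs more than $2^{-76K}I$ booths. Then every equilibrium of every rule for $\mathcal T(K,I)$ has total reward at most $1+3/K$. Hence both the loss and the loss in total reward are at least $2-7/K$.
\end{theorem}

The idea is that one step down in reward there are twice as many jobs, and their booths offer statistically the same terms. A player who has both a surplus and time to spare would therefore expand her activity. We show that all players earn nearly the same, and that a player who earns much more than 1 must use more than her share of tickets.

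Fix a rule and an equilibrium, with total reward $\bar R$. Call a list \emph{scattered} if its booths belong to $n$ different operators. If $i_1,\dots,i_n$ are independent and uniform, the list fails to be scattered with probability at most $n^22^{-76K}\leq\Lambda^{-4}$, because $n\leq\Lambda^{17}$ and $\Lambda<4^K$. The distribution of types is this distribution conditioned on distinct entries. We will use three facts.
\begin{enumerate}
\item[(a)] The types which are not scattered have total mass at most $\Lambda^{-4}$.
\item[(b)] The mass of each type lies between $I^{-n}$ and $2I^{-n}$.
\item[(c)] A sum $\xi$ of $n$ independent variables in $[0,\kappa]$ has $\E(\xi-\E\xi)_+\leq\kappa\sqrt n/2\leq\Lambda^{-7}/2$.
\end{enumerate}
The first two follow from the conditioning, and the third from bounding the variance.

For a booth $i$, a menu $\mathcal M$ of its operator, $v,r\in[0,1]$ and $\mu\geq1$, let
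\[
Z_i(\mathcal M;v,\mu,r)=\sup_{(y,w)\in\mathcal M}\left[v\min(y_i,\kappa r)-\mu w\right]\in[0,\kappa].
\]
This is the surplus the menu offers for a job of reward $v$, when time is valued at $\mu$. Let $u_i(v,\mu,r)$ be the supremum, over all messages, of the expectation of $Z_i$. Put
\[
u(v,\mu,r)=\frac1I\sum_iu_i(v,\mu,r),\qquad \Gamma(\mu,r)=\sum_{j=1}^nu(v_j,\mu,r).
\]
Since $u\geq0$, $u(0,\mu,r)=0$ and $n_{k+1}=n_k/2$, lowering all rewards by one step at least halves the surplus:
\begin{equation}
\label{eq:half}
\sum_{j=1}^nu\left(v_j-\tfrac1K,\mu,r\right)=\frac12\sum_{k=1}^{K-1}n_k\,u\left(\tfrac kK,\mu,r\right)\leq\frac12\Gamma(\mu,r).
\end{equation}

The first lemma replaces the time constraint by a price of time, although the menus are not convex.

\begin{lemma}
\label{lem:price}
For every $r\in[0,1]$ there is a $\mu_r\geq1$ with $\Gamma(\mu_r,r)+\mu_r(1-r)\leq\bar R+3\Lambda^{-3}$.
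\end{lemma}
\begin{proof}
Define
\[
f(V,W)=\min_{1\leq\mu\leq1+2\Lambda}\left[V+\mu(1-r-W)\right]=V+1-r-W-2\Lambda(r+W-1)_+.
\]
Suppose that a player with a scattered list has provisionally selected, for each $j$, an offer from the operator of $i_j$, with ticket rate $y_{i_j}$ and waiting time $w_j$. Put $V_j=v_j\min(y_{i_j},\kappa r)$, $V=\sum_jV_j\leq\Lambda r$ and $W=\sum_jw_j$. We claim that she can earn at least $f(V,W)-\kappa$.

This is clear if $r+W\leq1$. Otherwise let $\alpha=1/(r+W)$. The fractional knapsack problem with values $V_j$, sizes $w_j$ and capacity $\alpha W$ has value at least $\alpha V$, and has an optimal solution with at most one fractional item. So some subset of the offers has waiting time at most $\alpha W$ and value at least $\alpha V-\kappa$. She keeps these offers, tours for time $\alpha r$, and scales the job rates by $\alpha$. This takes time at most 1, and earns at least
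\[
\alpha^2V-\kappa\geq V-2\Lambda(1-\alpha)-\kappa\geq f(V,W)-\kappa,
\]
since $1-\alpha\leq r+W-1$. This proves the claim.

Now consider an experiment in which $i_1,\dots,i_n$ are independent and uniform, and each position $j$ deals with its own independent copy of the operator of $i_j$. A \emph{simple strategy} treats the positions separately, with independent randomization. At position $j$ it looks at $i_j$, sends a message, and selects an offer with $w_j\leq\kappa$ from the menu received. The pairs $(V_j,w_j)$ are then independent. The set $C$ of vectors $(\E V,\E W)$ produced by simple strategies is bounded, and is a sum of $n$ convex sets. Offers with $w>\kappa$ are irrelevant to $Z_i$, so
\[
\sup_{(V,W)\in C}(V-\mu W)=\Gamma(\mu,r)\qquad\text{for all }\mu\geq1.
\]

Every scattered type can play a simple strategy in the real game, and then apply the claim. Its equilibrium reward is at least what this earns. Equilibrium rewards are nonnegative and $f\leq\Lambda$. So (b) and then (c) give, with expectations taken in the experiment,
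\[
\bar R\geq\E\left[(f(V,W)-\kappa)\mathbf 1_{\text{scattered}}\right]\geq\E f(V,W)-\kappa-\Lambda^{-3}\geq f(\E V,\E W)-3\Lambda^{-3}.
\]
Take the supremum over $C$. By the minimax theorem, $\sup_Cf=\min_\mu[\Gamma(\mu,r)+\mu(1-r)]$, with $\mu$ ranging over $[1,1+2\Lambda]$. Let $\mu_r$ be a minimizer. \qed
\end{proof}

From now on, expectations refer to a random player in the equilibrium. Let $\mathcal M_j$ be the menu she receives from the operator of $i_j$. The next lemma says that her menus are rarely much better than average, whatever messages she sends.

\begin{lemma}
\label{lem:luck}
Fix $v'\in[0,1]^n$, $\mu\geq1$ and $r\in[0,1]$. Let
\[
D(v',\mu,r)=\Big(\sum_jZ_{i_j}(\mathcal M_j;v'_j,\mu,r)-\sum_ju(v'_j,\mu,r)\Big)_+
\]
if her list is scattered, and $D(v',\mu,r)=0$ otherwise. Then $\E D(v',\mu,r)\leq2\Lambda^{-7}$.
\end{lemma}
\begin{proof}
Given a scattered list and the messages, the terms $Z_{i_j}$ are independent, with means at most $u_{i_j}(v_j',\mu,r)$. By (c), the expected excess of their sum over $\sum_ju_{i_j}(v'_j,\mu,r)$ is at most $\Lambda^{-7}/2$. For independent uniform $i_j$, the expected excess of this second sum over $\sum_ju(v'_j,\mu,r)$ is also at most $\Lambda^{-7}/2$. By (b), passing to the distribution of types at most doubles it. \qed
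\end{proof}

Let the player spend time $s$ on the outside option and time $r$ touring, and let $W=1-s-r$. Her total waiting time is at most $W$. With $x_j$ her job rates, put
\[
Y=\sum_jx_j,\qquad V=\sum_jv_jx_j\leq Y,\qquad R=s+V\leq\Lambda.
\]
Then $\E R=\bar R$, and the resource constraints give $\E Y\leq1$.

\begin{lemma}
\label{lem:key}
There is a random variable $\mathcal E\geq0$, with $\E\mathcal E\leq15\Lambda^{-3}$, such that
\begin{equation}
\label{eq:key}
R+s\left(R-1-2Y/K\right)_+\leq\bar R+\mathcal E.
\end{equation}
\end{lemma}
\begin{proof}
Let $D$ be the sum of $D(v',\mu_{r'},r')$ over the grid points $r'\in\{0,\Lambda^{-4},2\Lambda^{-4},\dots,1-\Lambda^{-4}\}$ and the two vectors $v'=(v_j)$ and $v'=(v_j-1/K)$. By Lemma~\ref{lem:luck}, $\E D\leq4\Lambda^{-3}$. Put $\mathcal E=2D+5\Lambda^{-3}$ for a scattered list, and $\mathcal E=2\Lambda$ otherwise. By (a), $\E\mathcal E\leq15\Lambda^{-3}$. The left side of~\eqref{eq:key} is at most $2\Lambda$, so we may assume that the list is scattered.

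Choose a grid point $r'$ with $r-\Lambda^{-4}\leq r'\leq r$, and write $\mu=\mu_{r'}$ and $\Gamma=\Gamma(\mu,r')$. By~\eqref{eq:cap}, $x_j\leq\min(y_{i_j},\kappa r')+\kappa\Lambda^{-4}$. Summing over $j$, and using $\kappa n=\Lambda$ and~\eqref{eq:half}, we get
\begin{align*}
V-\mu W&\leq\Gamma+D+\Lambda^{-3},\\
V-Y/K-\mu W&\leq\Gamma/2+D+\Lambda^{-3}.
\end{align*}
As $1-r'\geq s+W$, Lemma~\ref{lem:price} gives $\Gamma\leq\bar R+3\Lambda^{-3}-\mu(s+W)$. Therefore
\begin{align}
\label{eq:first}
V+\mu s&\leq\bar R+\mathcal E,\\
\label{eq:second}
2V-2Y/K+\mu(s-W)&\leq\bar R+\mathcal E.
\end{align}
Since $\mu\geq1$, \eqref{eq:first} yields $R\leq\bar R+\mathcal E$. Next add $1-s$ times~\eqref{eq:first} to $s$ times~\eqref{eq:second}. The coefficient of $\mu$ is $s(1-W)\geq0$, so we may replace $\mu$ by 1 and obtain
\[
R+s(V-W-2Y/K)\leq\bar R+\mathcal E.
\]
As $V-W=R-1+r\geq R-1$, these two bounds prove~\eqref{eq:key}. \qed
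\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Let $\Delta=\bar R+\mathcal E-R$. By Lemma~\ref{lem:key},
\[
0\leq s(R-1-2Y/K)_+\leq\Delta,\qquad \E\Delta=\E\mathcal E\leq15\Lambda^{-3}\leq\frac1{225K^3},
\]
where we used $\Lambda\geq15K$. If $s\leq\sqrt\Delta$, then $R\leq Y+\sqrt\Delta$. Otherwise $R\leq1+2Y/K+\sqrt\Delta$. Since $\bar R\leq R+\Delta$, in both cases
\begin{equation}
\label{eq:max}
\bar R\leq\max\{Y,\,1+2Y/K\}+\sqrt\Delta+\Delta.
\end{equation}
By Markov's inequality, $\Delta\leq1/(16K^2)$ with probability at least $1-1/(2K)$. On this event $\sqrt\Delta+\Delta\leq1/(2K)$.

Suppose that $\bar R>1+3/K$. On the same event, \eqref{eq:max} forces $Y>1+5/(2K)$ or $Y>5/4$, and hence $Y>1+1/K$. Then $\E Y\geq(1+1/K)(1-1/(2K))>1$, a contradiction.

So the total reward, and with it the Nash welfare, is at most $1+3/K$. The allocation of Section~\ref{sec:tour} pays every player $2-1/K\geq(2-7/K)(1+3/K)$. \qed
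\end{proof}

If each operator runs at most a share $\theta$ of the booths, for small $\theta$, we may take $K=\lfloor\log_2(1/\theta)/76\rfloor$. This gives the bound $2-O(1/\log(1/\theta))$. Taking $\theta=1/I$ and using Proposition~\ref{prop:plain}, we obtain the following.

\begin{corollary}
With one operator per booth, the worst loss over games with $I$ resources lies between $2-O(1/\log I)$ and $2$. The same holds for the loss in total reward over symmetric games. In both cases the supremum over $I$ is $2$, and plain queueing achieves this guarantee.
\end{corollary}

\subsection{A Single Operator}

Call a compact convex set $S\subset\R_+\times[0,1]$ \emph{admissible} if it is closed downwards in $\R^2_+$, and contains $(0,1)$ and some point $(z,s)$ with $z>0$. We think of $(z,s)\in S$ as permission to take tickets of total price $z$ and to be active for time $s$. For $a\in[0,1]$ let
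\[
h_S(a)=\max_{(z,s)\in S}[az+(1-a)s]>0,\qquad
\phi(a)=\max_{z\geq0}[\log(az+1-a)-z].
\]
Explicitly, $\phi(a)=\log(1-a)$ for $a\leq\frac12$, and $\phi(a)=\log a+1/a-2$ for $a\geq\frac12$. Define
\begin{equation}
\label{eq:ell}
\ell(S)=\sup\left[\phi(a)+z-\log h_S(a)\right],\qquad \rho=\inf_{S\text{ admissible}}e^{\ell(S)},
\end{equation}
where the supremum is over all $a\in[0,1]$ and all $(z,s)\in S$ attaining $h_S(a)$.

\begin{theorem}
\label{thm:one}
If one operator runs all booths, the supremum of the loss over all games is $\rho$. It is approached by games with one resource, two activities and no balance constraints.
\end{theorem}
\begin{proof}
For the upper bound, fix a game and an admissible $S$. For prices $p\in\R_+^I$, consider the menu $\{(y,w):(p^Ty,1-w)\in S\}$. Under it, type $l$ can afford exactly those $x\in X_l$ with $(p^TA_lx,t_l^Tx)\in S$.

We first find clearing prices. Let $\bar z=h_S(1)$. Restrict each $p_i$ to $[0,2\bar z/b_i]$, and restrict type $l$ by $d_lA_lx\leq2b$. The affordable sets are then compact and convex. They vary continuously with $p$, since their graph is closed, and if $x$ is affordable at $p$ then $(1-\epsilon)x$ is affordable near $p$. By Kakutani's theorem there are best responses $x_l$, and prices $p$ which maximize $p^T(\sum_ld_lA_lx_l-b)$ given these responses. An overdemanded resource would have price $2\bar z/b_i$, which is impossible as nobody spends more than $\bar z$. An underdemanded resource has price 0. The added restrictions on the types are slack, so by convexity they can be dropped. Thus $x$ is an equilibrium, and $z_l=p^TA_lx_l$ satisfies $\sum_ld_lz_l=p^Tb$.

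Let $R_l=c_l^Tx_l>0$. The convex set $\{(p^TA_lx',t_l^Tx'):x'\in X_l,\ c_l^Tx'\geq R_l\}$ misses the interior of $S-\R_+^2$, since otherwise some $(1+\epsilon)x'$ would be affordable and better. By separation, there is an $a\in[0,1]$ with $az+(1-a)s\geq h_S(a)$ on this set. In particular $(z_l,t_l^Tx_l)$ attains $h_S(a)$. Let $x^*$ maximize Nash welfare, and put $z^*_l=p^TA_lx^*_l$. Applying the separating inequality to $x'=R_lx_l^*/c_l^Tx_l^*$ gives
\[
\log\frac{c_l^Tx_l^*}{R_l}\leq\log\frac{az_l^*+1-a}{h_S(a)}\leq\phi(a)+z_l^*-\log h_S(a)\leq\ell(S)+z_l^*-z_l.
\]
As $\sum_ld_lz_l^*\leq p^Tb$, averaging over $l$ shows that the loss is at most $e^{\ell(S)}$.

For the lower bound, fix $0<\lambda<\log\rho$. Let $a_k=k/N$ for $k=0,\dots,N$. Call a family of points $(z_k,s_k)\in\R_+\times[0,1]$ \emph{consistent} if each $h_k=a_kz_k+(1-a_k)s_k$ is positive, and is the maximum of $a_kz+(1-a_k)s$ over the family and $(0,1)$. The consistent families form a convex set, on which each $\ell_k=\phi(a_k)+z_k-\log h_k$ is convex.

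We claim that for large $N$ no consistent family has $\ell_k<\lambda$ for all $k$. Take such a family. Since $\phi\geq-1$, it satisfies $e^{z_k-1-\lambda}\leq h_k\leq\max(1,z_k)$. So the $z_k$ are bounded above, and the $h_k$ are bounded away from 0, uniformly in $N$. Let $S$ be the smallest admissible set containing the family. Then $h_S(a_k)=h_k$, and $h_S$ is Lipschitz uniformly in $N$. Let $(z,s)$ attain $h_S(a)$. If $a_{k-1}\leq a<a_k$, the optimality of $(z,s)$ at $a$ and of $(z_k,s_k)$ at $a_k$ gives $(a_k-a)(z_k-z)\geq0$, so $z\leq z_k$. If $a=1$, then $z=z_N$. By continuity of $\phi$, it follows that $\ell(S)\leq\lambda+o(1)$ as $N\to\infty$. This contradicts $\lambda<\log\rho$, and proves the claim.

Fix such an $N$. By separation, there are weights $d_k\geq0$, of sum 1, with $\sum_kd_k\ell_k\geq\lambda$ for every consistent family. We build a game with one type of mass $d_k$ for each $d_k>0$. This type has an instantaneous job which uses one ticket and pays $a_k$, and an outside option paying $1-a_k$ per unit time. Let $z_k^*$ attain $\phi(a_k)$, and let the supply be $b=\sum_kd_kz_k^*$. We have $b>0$, as otherwise the constant family $(\epsilon,1)$ would give $\sum_kd_k\ell_k\leq\epsilon$. The rates $(z_k^*,1)$ form an allocation $x^*$.

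Take any equilibrium $x$ of any rule, with $\NW(x)>0$, and let $(z_k,s_k)$ be the expected rates of type $k$. If $d_k=0$, let $(z_k,s_k)$ be the best for $a_k$ among these points and $(0,1)$. Every type can imitate any other or take the null offer. So the family is consistent, except that possibly $h_N=0$ with $d_N=0$; in that case we mix it with the constant family $(1,1)$ and pass to the limit. Since $\sum_kd_kz_k\leq b$,
\[
\log\frac{\NW(x^*)}{\NW(x)}=\sum_{k:d_k>0}d_k\left[\phi(a_k)+z_k^*-\log h_k\right]\geq\sum_{k:d_k>0}d_k\ell_k\geq\lambda.
\]
So the loss of this game is at least $e^\lambda$. \qed
\end{proof}

The rectangle $S=[0,1/e]\times[0,1]$ gives equal budgets and no waiting. It has $\ell(S)=1/e$, which recovers the constant of~\cite{gtv}. Some waiting does considerably better.

\begin{proposition}
\label{prop:rho}
$1.15<\rho<1.2$.
\end{proposition}
\begin{proof}
Put $m=a/(1-a)$ and $\tau=1/m$, and let $g(m)=\max_S(mz+s)$ and $\tilde g(\tau)=\max_S(z+\tau s)$. The bracket in~\eqref{eq:ell} equals
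\begin{equation}
\label{eq:bracket}
z-\log g(m)\quad\text{if }m\leq1,\qquad\qquad z+\tau-1-\log\tilde g(\tau)\quad\text{if }\tau\leq1.
\end{equation}

For the upper bound take $S=\{(z,s)\geq0:z\leq0.52,\ s\leq1-2(z-0.16)_+^2\}$. For $m\leq1.44$ the largest maximizer is $z=0.16+m/4$, and $g(m)=1+0.16m+m^2/8$. On $[0,1]$ the derivative of~\eqref{eq:bracket} has the sign of $0.36-0.84m+m^2/8$. The maximum there is at $m=0.460\ldots$, and is below $0.180$. On $[1,1.44]$ the expression equals $z+\log m+1/m-1-\log g(m)$. It is convex in $m$, since $(2-m)/m^3>0.18$ and $(\log g)''<0.13$, and its value at $1.44$ is below $0.181$. For $m\geq1.44$ it equals $\tau-0.48-\log(0.52+0.7408\tau)$, which is convex in $\tau$ and is below $0.174$ at $\tau=0$. Hence $\ell(S)<0.181<\log1.2$.

For the lower bound, suppose that $\ell(S)\leq\lambda=0.14$. Almost everywhere $z=g'(m)=\tilde g(\tau)-\tau\tilde g'(\tau)$. On $[0,1]$, \eqref{eq:bracket} gives $g'\leq\lambda+\log g\leq\lambda+g-1$. As $g(0)=1$, we get $g(1)\leq1+\lambda(e-1)<1.241$. For $\tau\leq1$ it gives
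\begin{equation}
\label{eq:ode}
\tilde g-\tau\tilde g'\leq\lambda+\log\tilde g+1-\tau.
\end{equation}
Let $c=0.55$, so that $\lambda+\log c\leq c-1$. Inserting $\log\tilde g\leq\log c+\tilde g/c-1$ in~\eqref{eq:ode} yields $\tau\tilde g'+(1/c-1)(\tilde g-c)\geq\tau$. Multiplying by $\tau^{1/c-2}$ and integrating from 0 gives $\tilde g(\tau)\geq c(1+\tau)$, so $\tilde g(0.3)\geq0.715$. Inserting $\log\tilde g\leq\tilde g-1$ instead yields $\tilde g'\geq1-\lambda/\tau$. Therefore
\[
g(1)=\tilde g(1)\geq0.715+0.7+\lambda\log0.3>1.246,
\]
a contradiction. Hence $\rho\geq e^{0.14}>1.15$. \qed
\end{proof}

\section{Discussion}
\label{sec:discussion}

A plain queue keeps no records of the players and knows nothing about the game. Theorem~\ref{thm:main} says that giving each booth its own records, and full knowledge of the game, does not improve the worst case. The same holds after merging booths, as long as each operator's share tends to 0. Merging all of them lowers the factor for Nash welfare below 1.2.

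The independence of the lotteries in Definition~\ref{def:rule} is needed. Suppose that a coin shared by all operators admits a fraction $\alpha=K^{-1/2}$ of the players of $\mathcal T(K,I)$ to plain queues, and turns the others away. Then $\delta^Tb\leq\alpha$. An admitted player who does only her best jobs spends on average at most $1/K+\alpha$ time per unit of reward. By Jensen's inequality the total reward is at least $1-\alpha+\alpha/(\alpha+1/K)\geq2-2/\sqrt K$, although most players still earn only 1. The definition also lets a player combine any offers for which she has enough time in total. It does not cover operators who use a common clock to force scheduling conflicts.

We have not optimized the constants in Theorem~\ref{thm:main}, and the touring game has very many resources and types. We do not know whether $1/\log I$ is the true rate of approach to 2, nor the worst loss for a small number of operators, such as two competing platforms.

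\end{document}
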